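# The space of prox-regular sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the topological type of the family of all $r$-prox-regular subsets of a nontrivial real Hilbert space $X$. The constant $r\in]0,+\infty[$ is fixed, the empty set is included, and the topology is that of Attouch-Wets. If $\dim X=n<+\infty$, this family is homeomorphic to the product of the $n$-sphere and the Hilbert cube. If $X$ has infinite Hilbert dimension $\kappa$, it is homeomorphic to the unit sphere of $\ell_2(2^\kappa)$. In both cases the homeomorphism can be chosen so that passing from a set to the centers of the open $r$-balls which miss it becomes the antipodal map of the sphere. We deduce an exact criterion for extending continuous prox-regular-valued multimappings with no loss in the constant $r$. We also show that the closed sets retract continuously onto the $r$-prox-regular ones if and only if $X$ is infinite-dimensional.

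**Mathematics Subject Classification** 49J52 · 49J53 · 54B20 · 57N20

## 1 Introduction

**Context and motivations of the paper** Sets of positive reach were introduced by H. Federer ([15]). They were later studied as weakly convex sets by J.-P. Vial ([28]), as proximally smooth sets by F.H. Clarke, R.J. Stern and P.R. Wolenski ([12]), and as prox-regular sets by R.A. Poliquin, R.T. Rockafellar and L. Thibault ([22]). In [2], S. Adly, F. Nacry and L. Thibault showed that, for an $r$-prox-regular subset $S$ of a Hilbert space $X$, the part of the support function is played by the Asplund function

$$\varphi_{S,r}(x^\star):=\sup_{x\in S}\Big(\langle x^\star,x\rangle-\frac{\|x\|^2}{2r}\Big)=\frac r2\|x^\star\|^2-\frac1{2r}d_S^2(rx^\star).$$

Half-spaces are then replaced by complements of open balls of radius $r$. The centers of those balls which miss $S$ form the $r$-exterior

$$\mathrm{Exte}_r(S):=\{x\in X: d_S(x)\ge r\}.$$

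Support functions do more than describe convex sets one at a time. They form a convex cone, and this is the starting point for the study of spaces of convex sets. For $n\ge2$, the following facts are known.

(c1) The nonempty compact convex subsets of $\mathbb R^n$ form a Hilbert cube $Q:=[-1,1]^{\mathbb N}$ with a point removed ([21]). The nonempty closed convex subsets, with the Fell topology, form a copy of $\mathbb R^n\times Q$ ([25]).

(c2) Consequently, continuous multimappings with such values extend from closed subsets of metric spaces.

(c3) Polarity on the closed convex sets containing the origin is conjugate to the involution $q\mapsto-q$ of $Q$ ([18]).

The Asplund functions of $r$-prox-regular sets do not form a convex set. We therefore ask *what space they form, and what $\mathrm{Exte}_r$ does to that space.*

Much is known on the structure of a single prox-regular set (see, e.g., [20,23]), but we know of no earlier work on this question. A. Colesanti and P. Manselli ([14]) proved in $\mathbb R^n$ that $\mathrm{Exte}_r$ is an involution on the sets of reach at least $r$, and that a smallest such set containing a given set need not exist. The space of all nonempty closed subsets of an infinite-dimensional Banach space was identified in [3]. Homotopy types of spaces of smooth submanifolds of $\mathbb R^n$ were computed in [8,16].

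**Contributions of the paper** Let $X\neq\{0\}$ and $r\in]0,+\infty[$. Denote by $\mathcal P_r(X)$ the family of $r$-prox-regular subsets of $X$, together with $\emptyset$, endowed with the Attouch-Wets topology. For nonempty sets, this is the uniform convergence of Asplund functions on bounded sets. In finite dimensions it is the Fell topology, that is, Painlevé-Kuratowski convergence. Our main result, Theorem 6, is the counterpart of (c1) and (c3):

$$\big(\mathcal P_r(X),\mathrm{Exte}_r\big)\cong\begin{cases}\big(\mathbb S^n\times Q,\ (z,q)\mapsto(-z,q)\big)&\text{if }\dim X=n<+\infty,\\ \big(\mathbb S_{\ell_2(2^\kappa)},\ z\mapsto-z\big)&\text{if $X$ has infinite Hilbert dimension }\kappa.\end{cases}$$

Here $\cong$ denotes a homeomorphism which conjugates the involutions. The sphere $\mathbb S^n$, which is absent from (c1), has a concrete meaning. It records the distance from the origin to $S$, truncated at $r$, and the direction of the nearest point (Theorem 5). These data are the only obstruction to the analogue of (c2), as shown in Corollary 1.

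The main analytic tool is a regularization (Lemmas 1 and 2). It turns data which are only approximately prox-regular, and only on a ball, into a globally prox-regular set. It does so continuously and with the exact constant $r$. It builds on the known prox-regularity of regular sublevel sets of semiconvex functions ([1,6,28]) and is related to the double offsets of [10]. The zooming used for Theorem 5 is borrowed from the scanning method (see [8,16]). The final identification uses the theorems of Toruńczyk, Chapman and Henderson-Schori recalled below.

**Organization of the paper** Section 2 collects the results we quote. Section 3 develops the duality and the regularization. The homotopy type of $\mathcal P_r(X)$ is found in Sect. 4 and its topological type in Sect. 5.

## 2 Notation and preliminaries

Throughout, $X\ne\{0\}$ is a real Hilbert space with closed unit ball $\mathbb B$. Open and closed balls are written $B(x,\rho)$ and $B[x,\rho]$. The unit sphere of $\mathbb R\times X$ is denoted by $\Sigma$.

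### 2.1 Distance function and set convergence

Let $\mathcal F$ be the family of all closed subsets of $X$. For $S\in\mathcal F$, with $d_\emptyset:=+\infty$, put

$$U_\rho(S):=\{d_S<\rho\},\qquad \mathrm{Tube}_\rho(S):=U_\rho(S)\setminus S,\qquad\delta_S:=\min\{d_S,1\}.$$

Let $E$ be the Banach space of continuous functions $f:X\to\mathbb R$ with

$$\|f\|_E:=\sup_{x\in X}\frac{|f(x)|}{1+\|x\|}<+\infty .$$

For uniformly bounded sequences, convergence in $E$ is uniform convergence on bounded sets. The metric $\mathbf d(S,S'):=\|\delta_S-\delta_{S'}\|_E$ defines the *Attouch-Wets topology* of $\mathcal F$ (see [7]). For $R\ge1$ and $\eta>0$, the inclusions

$$S\cap R\mathbb B\subset U_\eta(S')\quad\text{and}\quad S'\cap R\mathbb B\subset U_\eta(S)\tag{1}$$

imply $\mathbf d(S,S')\le\max\{\eta,1/R\}$. Moreover, $S_k\to S$ if and only if, for all $R$ and $\eta$, (1) holds with $S'=S_k$ for large $k$.

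The metric $\mathbf d$ is complete. Indeed, if $\delta_{S_k}\to\delta$ in $E$, then $\delta$ is $1$-Lipschitz, and for any $\eta>0$ each $x$ with $\delta(x)<1$ lies within $\delta(x)+\eta$ of a point where $\delta<\eta$. Iterating with a summable sequence of values of $\eta$ gives $\delta=\delta_{\{\delta=0\}}$. By Ascoli's theorem, $\mathcal F$ is compact when $\dim X<+\infty$.

### 2.2 Prox-regularity

A vector $v$ belongs to the proximal normal cone $N^P(S;x)$ when $x$ is a nearest point of $x+tv$ in $S$ for some $t>0$. This cone depends only on the trace of $S$ on a neighborhood of $x$. A closed set $S$, possibly empty, is *$r$-prox-regular* when

$$\langle v,x'-x\rangle\le\frac1{2r}\|v\|\,\|x'-x\|^2\quad\text{for all }x,x'\in S,\ v\in N^P(S;x).\tag{2}$$

**Theorem 1** ([12,22]) *A nonempty closed set $S$ is $r$-prox-regular if and only if $d_S$ is $C^1$ on $\mathrm{Tube}_r(S)$. In that case each $x\in\mathrm{Tube}_r(S)$ has a unique nearest point $P_S(x)$ in $S$, one has $\nabla d_S(x)=(x-P_S(x))/d_S(x)$, and*

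$$d_S\big(P_S(x)+t\nabla d_S(x)\big)=t\quad\text{for all }t\in[0,r].$$

The dilation $S\mapsto rS$ is a homeomorphism of $\mathcal F$ which carries $(\mathcal P_1(X),\mathrm{Exte}_1)$ to $(\mathcal P_r(X),\mathrm{Exte}_r)$. **We therefore take $r=1$ in all proofs**, and write

$$\mathcal P:=\mathcal P_1(X),\qquad S^\circ:=\mathrm{Exte}_1(S).$$

*Remark 1* For $r=1$, inequality (2) is automatic when $\|x'-x\|\ge2$. Hence a closed set belongs to $\mathcal P$ as soon as it coincides on each open ball of radius $2$ with some member of $\mathcal P$.

### 2.3 Semiconcave functions

We call $f:X\to\mathbb R$ *$1$-semiconcave* if it is Lipschitz on bounded sets and $f-\frac12\|\cdot\|^2$ is concave. Its Clarke subdifferential $\partial_Cf(y)$ is then the nonempty set of vectors $\xi$ such that

$$f(y')\le f(y)+\langle\xi,y'-y\rangle+\tfrac12\|y'-y\|^2\quad\text{for all }y'\in X.\tag{3}$$

We use two rules from [11, Theorem 2.3.10 and Corollary 1 of Theorem 2.4.7]. If $T$ is $C^1$, then

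$$\partial_C(f\circ T)(x)\subset DT(x)^*\partial_Cf(Tx).$$

If $F$ is locally Lipschitz, $F(x)=0$ and $0\notin\partial_CF(x)$, then

$$N^P(\{F\ge0\};x)\subset-\mathbb R_+\partial_CF(x).$$

We also recall that if $u$ is continuous and both functions $\frac c2\|\cdot\|^2\pm u$ are convex, then $u$ is differentiable with $c$-Lipschitz gradient (see [19]).

### 2.4 Retracts and infinite-dimensional manifolds

All spaces in this subsection are metrizable. We refer to [24] for the following facts on absolute neighborhood retracts (ANRs).

- A retract of a relatively open subset of a convex subset of a normed space is an ANR.
- A continuous map from a closed subset of a space into an ANR extends to a neighborhood. Whether it extends to the whole space depends only on its homotopy class.
- A weak homotopy equivalence between ANRs is a homotopy equivalence.
- Manifolds modeled on $Q$ or on a Hilbert space are ANRs, and the unit sphere of an infinite-dimensional Hilbert space is contractible.

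Given an open cover $\mathcal U$, two maps are *$\mathcal U$-close* if their values at each point lie in a common member of $\mathcal U$.

**Theorem 2** (Toruńczyk [26,27]; for the form of (b), see [4, Theorem 4.1])

(a) *A compact ANR is a $Q$-manifold if there are pairs of continuous self-maps with disjoint images, arbitrarily uniformly close to the identity.*

(b) *Let $\tau$ be an infinite cardinal, viewed as a discrete space. A completely metrizable ANR $M$ of density at most $\tau$ is an $\ell_2(\tau)$-manifold if the following hold for every open cover $\mathcal U$ of $M$.*

- (i) *There is a sequence of continuous self-maps, $\mathcal U$-close to the identity, whose images form a locally finite family.*
- (ii) *For each integer $k\ge0$, each continuous map $\tau\times[0,1]^k\to M$ is $\mathcal U$-close to a continuous map under which the images of the cubes form a discrete family.*

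**Theorem 3** (Chapman [9], Henderson-Schori [17]; see also [24]) *A homotopy equivalence between two connected spaces is homotopic to a homeomorphism in each of the following cases:*

(a) *both are compact $Q$-manifolds with fundamental group $\mathbb Z$ or $\mathbb Z/2$;*

(b) *both are $\ell_2(\tau)$-manifolds for the same infinite cardinal $\tau$.*

Case (a) uses the vanishing of the Whitehead groups of $\mathbb Z$ and $\mathbb Z/2$ ([13]).

## 3 Exterior duality and regularization

To $S\in\mathcal F$ we attach the functions

$$g_S:=\tfrac12(1-\delta_S)^2\quad\text{and}\quad u_S:=\cos(\pi\delta_S).$$

Both $S\mapsto g_S$ and $S\mapsto u_S$ are topological embeddings of $\mathcal F$ into $E$. On $\mathrm{Tube}_1(S)$, the quantity $\frac12-g_S=d_S(1-d_S/2)$ is the one expressed through the Asplund function in [2, Theorem 6]. The next two propositions recast Theorem 1 in terms of these functions. For the involution in finite dimensions, see [14, Lemma 4.3].

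**Proposition 1** *The following hold.*

(a) *If $S\in\mathcal P$, then $S^\circ\in\mathcal P$ and $\delta_{S^\circ}=1-\delta_S$. Thus $S\mapsto S^\circ$ is an isometric involution of $\mathcal P$.*

(b) *A closed set $S$ belongs to $\mathcal P$ if and only if $g_S$ is $1$-semiconcave. In particular, $\mathcal P$ is closed in $\mathcal F$.*

*Proof* (a) The triangle inequality gives $d_S+d_{S^\circ}\ge1$, so the identity holds on $S\cup S^\circ$. If $x\in\mathrm{Tube}_1(S)$, the point $P_S(x)+\nabla d_S(x)$ lies in $S^\circ$ at distance $1-d_S(x)$ from $x$. The identity therefore holds everywhere. It shows that $S$ and $S^\circ$ have the same tube, on which $d_{S^\circ}=1-d_S$ is $C^1$. Theorem 1 gives $S^\circ\in\mathcal P$.

(b) The function $g_S$ is always $1$-Lipschitz. If $S\in\mathcal P$, then $g_S=\frac12\delta_{S^\circ}^2$, so

$$\tfrac12\|\cdot\|^2-g_S=\max\big\{\varphi_{S^\circ,1},\ \tfrac12\|\cdot\|^2-\tfrac12\big\}$$

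is convex (here $\varphi_{\emptyset,1}=-\infty$).

Conversely, assume that $g_S$ is $1$-semiconcave, and let $v\in N^P(S;x)$ be a unit vector. For small $t>0$, the smooth function $\frac12(1-\|\cdot-x\|)^2$ touches $g_S$ from below near $y:=x+tv$, with equality at $y$. Hence the only $\xi$ satisfying (3) at $y$ is $-(1-t)v$. For $x'\in S$, we get

$$\tfrac12\le\tfrac12(1-t)^2-(1-t)\langle v,x'-y\rangle+\tfrac12\|x'-y\|^2.$$

Letting $t\downarrow0$ yields (2). Closedness follows since concavity passes to limits. □

**Proposition 2** *The map $S\mapsto u_S$ is a bijection from $\mathcal P$ onto the set of $C^1$ solutions of*

$$u^2+\pi^{-2}\|\nabla u\|^2=1\quad\text{on }X.\tag{4}$$

*For $S\in\mathcal P$, one has $u_{S^\circ}=-u_S$, and $\nabla u_S$ is $\pi^2$-Lipschitz. For each $x\in X$, the map $S\mapsto\nabla u_S(x)$ is continuous on $\mathcal P$.*

*Proof* The function $t\mapsto\cos(\pi\min\{t,1\})+\pi^2t^2/2$ is convex and nondecreasing on $\mathbb R_+$. Hence $u_{\{p\}}+\frac{\pi^2}2\|\cdot\|^2$ is convex for each $p\in X$. Since $u_S=\sup_{p\in S}u_{\{p\}}$ for $S\neq\emptyset$ and $u_\emptyset=-1$, the function $u_S+\frac{\pi^2}2\|\cdot\|^2$ is convex for every closed $S$.

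If $S\in\mathcal P$, this also applies to $u_{S^\circ}=-u_S$, so $\nabla u_S$ exists and is $\pi^2$-Lipschitz. Equation (4) holds on the tube because $\|\nabla d_S\|=1$ there. It holds elsewhere because $u_S$ then takes one of its extreme values $\pm1$. The continuity statement follows from Taylor's inequality, which gives for all $t>0$

$$\|\nabla u_S(x)-\nabla u_{S'}(x)\|\le\frac2t\sup_{B[x,t]}|u_S-u_{S'}|+\pi^2t.$$

Now let $u$ be a $C^1$ solution of (4). Put $w:=\pi^{-1}\arccos u$ and $S:=\{w=0\}$. The continuous function $w:X\to[0,1]$ is $C^1$ with unit gradient on $\{0<w<1\}$. It is thus $1$-Lipschitz, and $w\le\delta_S$.

Suppose that $w(x)<\rho<\delta_S(x)$ for some $x$. Ekeland's principle gives $\bar x\in B[x,\rho]$ with $w(\bar x)\le w(x)$ which minimizes $w+\rho^{-1}w(x)\|\cdot-\bar x\|$. Then $0<w(\bar x)<1$ and $\|\nabla w(\bar x)\|<1$, a contradiction. So $w=\delta_S$, and $S\in\mathcal P$ by Theorem 1. □

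Closeness in $\mathcal F$ gives information only on a ball. The next construction stretches a ball over the whole space while controlling the constant of prox-regularity.

**Definition 1** Let $f$ be $1$-semiconcave and let $\sigma,\varepsilon>0$. The triple $(f,\sigma,\varepsilon)$ is *admissible* if there is $\eta>0$ such that

$$\|\xi\|\ge\sigma\quad\text{whenever }\|y\|<1/\varepsilon,\ |f(y)|\le\eta,\ \xi\in\partial_Cf(y).$$

For such a triple we set

$$a:=\frac1\sigma+\varepsilon,\qquad Tx:=\frac{x}{a+\varepsilon\|x\|},\qquad A(f,\sigma,\varepsilon):=\{x\in X:f(Tx)\ge0\}.$$

The map $T$ is a bijection from $X$ onto $B(0,1/\varepsilon)$, with inverse $y\mapsto ay/(1-\varepsilon\|y\|)$.

**Lemma 1** *Let $(f,\sigma,\varepsilon)$ be admissible.*

(a) *One has $A(f,\sigma,\varepsilon)\in\mathcal P$.*

(b) *If $(f_k,\sigma_k,\varepsilon_k)$ are admissible, $(\sigma_k,\varepsilon_k)\to(\sigma,\varepsilon)$ and $f_k\to f$ uniformly on bounded sets, then $A(f_k,\sigma_k,\varepsilon_k)\to A(f,\sigma,\varepsilon)$.*

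*Proof* (a) Fix $x,x'\in X$ and a unit vector $e$ with $x=\|x\|e$. Put

$$h:=x'-x,\quad b:=a+\varepsilon\|x\|,\quad b':=a+\varepsilon\|x'\|,\quad\omega:=\|x'\|-\langle e,x'\rangle\ge0.$$

The map $T$ is $C^1$, with $DT(x)h=b^{-1}(h-\varepsilon\langle e,h\rangle Tx)$. This operator is self-adjoint. It acts as $a/b^2$ on $\mathbb Re$ and as $1/b$ on $e^\perp$, so

$$\|DT(x)\xi\|\ge ab^{-2}\|\xi\|\quad\text{for all }\xi\in X.\tag{5}$$

Note that $\|h\|^2=(\|x'\|-\|x\|)^2+2\|x\|\omega$. Direct computation then gives

$$b'(Tx'-Tx)=b\,DT(x)h-\varepsilon\omega\,Tx,\qquad\omega\|Tx\|\le\frac{\|h\|^2}{2b},\tag{6}$$

and, since $a^2\le bb'$,

$$\|Tx'-Tx\|^2=\frac{a^2(\|x'\|-\|x\|)^2}{(bb')^2}+\frac{2\|x\|\omega}{bb'}\le\frac{\|h\|^2}{bb'}.\tag{7}$$

Now let $x,x'\in A:=A(f,\sigma,\varepsilon)$. If $f(Tx)>0$, then $N^P(A;x)=\{0\}$. Assume $f(Tx)=0$. By (5) and the rules of Sect. 2.3, each proximal normal at $x$ is a nonnegative multiple of some $v=-DT(x)\xi$, where $\xi\in\partial_Cf(Tx)$ and thus $\|\xi\|\ge\sigma$. By (3),

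$$0\le\langle\xi,Tx'-Tx\rangle+\tfrac12\|Tx'-Tx\|^2.$$

We multiply by $b'/b$ and use (6), (7) and then (5):

$$\langle v,h\rangle\le\frac{1+\varepsilon\|\xi\|}{2b^2}\|h\|^2\le\frac{a\|\xi\|}{2b^2}\|h\|^2\le\frac12\|v\|\,\|h\|^2.$$

This is (2).

(b) Put $F:=f\circ T$ and fix $R,\rho>0$. Choose $\gamma\in]0,\eta]$ with

$$\frac{4\gamma}{\rho}<\frac{a\sigma}{(a+\varepsilon(R+\rho))^2}.$$

We claim that each $x\in R\mathbb B$ with $F(x)\ge-\gamma$ lies within $\rho$ of a point where $F\ge\gamma$. Otherwise, Ekeland's principle gives $\bar x\in B[x,\rho/2]$ with $|F(\bar x)|\le\gamma$ which maximizes $F-(4\gamma/\rho)\|\cdot-\bar x\|$ on $B[x,\rho]$. Then $\partial_CF(\bar x)$ contains a vector of norm at most $4\gamma/\rho$. This contradicts (5) and admissibility.

The functions $F_k:=f_k\circ T_k$ converge to $F$ uniformly on bounded sets. Once $|F_k-F|\le\gamma$ on $(R+\rho)\mathbb B$, the claim shows that every point of $R\mathbb B$ in one of the sets $\{F_k\ge0\}$, $\{F\ge0\}$ lies within $\rho$ of the other. We conclude by (1). □

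**Lemma 2** *There is a nondecreasing function $m$, with $m(\varepsilon)\to0$ as $\varepsilon\downarrow0$, having the following property. Let $\varepsilon\in]0,1/10]$, let $S\in\mathcal P$, and let $g$ be $1$-semiconcave with*

$$|g-g_S|\le\varepsilon^2\quad\text{on }B(0,1+1/\varepsilon).$$

*Then $(g-\frac12+\varepsilon,\,1-6\varepsilon,\,\varepsilon)$ is admissible, and the set*

$$\mathcal R(g,\varepsilon):=A(g-\tfrac12+\varepsilon,\,1-6\varepsilon,\,\varepsilon)\in\mathcal P$$

*satisfies $\mathbf d(\mathcal R(g,\varepsilon),S)\le m(\varepsilon)$.*

*Proof* Let $\|y\|<1/\varepsilon$ and $|g(y)-\frac12+\varepsilon|\le\varepsilon^2$. With $d:=\delta_S(y)$, we have $|d-d^2/2-\varepsilon|\le2\varepsilon^2$, whence $\varepsilon/2\le d\le2\varepsilon$. For $p:=P_S(y)$ and $\xi\in\partial_Cg(y)$, inequality (3) gives

$$d-\tfrac12d^2-2\varepsilon^2\le g(p)-g(y)\le\|\xi\|d+\tfrac12d^2.$$

Thus $\|\xi\|\ge1-d-2\varepsilon^2/d\ge1-6\varepsilon$, which proves admissibility. The bound on $|g-g_S|$ also gives

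$$T^{-1}(S)\subset\mathcal R(g,\varepsilon)\subset T^{-1}(\{d_S\le2\varepsilon\}).\tag{8}$$

As $\varepsilon\downarrow0$ we have $a\to1$, so $T$ and $T^{-1}$ tend to the identity uniformly on bounded sets. Given $R$ and $\eta$, it follows from (8) that (1) holds with $S'=\mathcal R(g,\varepsilon)$ for all $\varepsilon$ below a threshold independent of $S$ and $g$. This provides $m$. □

The set $\mathcal R(g,\varepsilon)$ does not depend on the choice of $S$. This allows us to build a retraction.

**Theorem 4** *The space $\mathcal P$ is a completely metrizable ANR. It is compact if $\dim X<+\infty$.*

*Proof* Completeness and compactness follow from Proposition 1(b) and Sect. 2.1.

Let $\mathcal K\subset E$ be the convex set of $1$-semiconcave functions with values in $[0,\frac12]$. It contains the copy $\mathcal G:=\{g_S:S\in\mathcal P\}$ of $\mathcal P$. This copy is closed, since $\delta_S=1-\sqrt{2g_S}$ and $\mathcal P$ is complete. Put

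$$\varepsilon(g):=\mathrm{dist}_E(g,\mathcal G)^{1/4},\qquad\mathcal O:=\{g\in\mathcal K:\varepsilon(g)<1/10\}.$$

Let $g\in\mathcal O\setminus\mathcal G$ and $\varepsilon:=\varepsilon(g)$. Pick $S_g\in\mathcal P$ with $\|g-g_{S_g}\|_E\le2\varepsilon^4$. On $B(0,1+1/\varepsilon)$ we have

$$|g-g_{S_g}|\le2\varepsilon^4(2+1/\varepsilon)\le\varepsilon^2,$$

so Lemma 2 applies.

Define $\Pi:\mathcal O\to\mathcal P$ by $\Pi(g):=\mathcal R(g,\varepsilon(g))$ off $\mathcal G$, and $\Pi(g_S):=S$ for $S\in\mathcal P$. By Lemma 1(b), $\Pi$ is continuous off $\mathcal G$. If $g_k\to g_S\in\mathcal G$ with $g_k\notin\mathcal G$, then $\varepsilon(g_k)\to0$ and $S_{g_k}\to S$, so $\Pi(g_k)\to S$ by Lemma 2. Hence $\mathcal G$ is a retract of the relatively open subset $\mathcal O$ of $\mathcal K$. □

## 4 Homotopy type and extension of multimappings

By Proposition 2, the map

$$J:\mathcal P\to\Sigma,\qquad J(S):=\big(u_S(0),\pi^{-1}\nabla u_S(0)\big)$$

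is continuous and satisfies $J(S^\circ)=-J(S)$. Explicitly, with $d:=d_S(0)$,

$$J(S)=\begin{cases}(1,0)&\text{if }d=0,\\ \big(\cos\pi d,\ \sin(\pi d)\,P_S(0)/d\big)&\text{if }0<d<1,\\ (-1,0)&\text{if }d\ge1.\end{cases}$$

**Theorem 5** *The map $J$ is a homotopy equivalence.*

*Proof* **A family of admissible triples.** Let $u$ be a $\pi$-Lipschitz function with $\pi^2$-Lipschitz gradient such that $(u(0),\pi^{-1}\nabla u(0))\in\Sigma$. For $\|y\|<1/20$,

$$|u(y)|+\pi^{-1}\|\nabla u(y)\|\ge1-2\pi\|y\|>\tfrac23.$$

If also $|u(y)|\le1/6$, then $\pi^{-2}\|\nabla u(y)\|\ge1/(2\pi)>1/7$. Therefore

$$(\pi^{-2}u,\,1/7,\,20)\ \text{ is admissible.}\tag{9}$$

For $(s,w)\in\Sigma$, apply this to $\ell_{s,w}:=s+\pi\langle w,\cdot\rangle$. Lemma 1 gives a continuous map $H:\Sigma\to\mathcal P$,

$$H(s,w):=A(\pi^{-2}\ell_{s,w},1/7,20)=\{x:s(27+20\|x\|)+\pi\langle w,x\rangle\ge0\}.$$

**The map $J\circ H$.** We check that $J(H(s,w))\ne-(s,w)$. If $s\ge0$, then $0\in H(s,w)$ and $J(H(s,w))=(1,0)$, so this holds.

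If $s<0$, then $0\notin H(s,w)$. The assertion is clear when $J(H(s,w))=(-1,0)$. Otherwise $w\neq0$ and the origin has a unique nearest point $p$ in $H(s,w)$. The point $\|p\|w/\|w\|$ also belongs to $H(s,w)$, so it equals $p$. The second component of $J(H(s,w))$ is then a positive multiple of $w$, which proves the assertion.

Normalized line segments now give a homotopy from $J\circ H$ to the identity of $\Sigma$.

**The map $H\circ J$.** Let $S\in\mathcal P$. On the tube, $g_S$ is $C^1$ with $\|\nabla g_S\|=1-d_S$. Hence $(g_S-\frac12(1-t)^2,\sigma,\varepsilon)$ is admissible whenever $0<t<1$, $0<\sigma<1-t$ and $\varepsilon>0$. We deform $S$ in three stages, each jointly continuous in $S$ and the parameter by Lemma 1(b).

First consider

$$A\big(g_S-\tfrac12(1-t)^2,\,(1-t)^2,\,t\big),\qquad 0<t\le\tfrac12.$$

This set is $T^{-1}(\{d_S\le t\})$. By the argument following (8), it tends to $S$ as $t\downarrow0$, uniformly in $S$. We obtain a homotopy from the identity to $S\mapsto A(g_S-\frac18,\frac14,\frac12)$.

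Next move $(\sigma,\varepsilon)$ linearly from $(\frac14,\frac12)$ to $(\frac17,20)$. Since $\{g_S\ge\frac18\}=\{u_S\ge0\}$, we arrive at $A(\pi^{-2}u_S,\frac17,20)$.

Finally replace $u_S$ by $(1-t)u_S+t\ell_{J(S)}$ for $t\in[0,1]$. These functions have the same value and gradient at the origin as $u_S$, so (9) applies. This stage ends at $H(J(S))$. □

**Corollary 1** *Let $Y_0$ be a closed subset of a metrizable space $Y$, and let $C:Y_0\to\mathcal P$ be continuous.*

(a) *The multimapping $C$ has a continuous $\mathcal P$-valued extension to a neighborhood of $Y_0$.*

(b) *It has such an extension to $Y$ if and only if $J\circ C:Y_0\to\Sigma$ extends continuously to $Y$. This is always the case if $\dim X=+\infty$, or if $\dim X=n$ and $Y$ has covering dimension at most $n$.*

*Proof* Assertion (a) follows from Theorem 4. In (b), necessity is clear. If $J\circ C$ extends, so does $H\circ J\circ C$. The latter is homotopic to $C$, so $C$ extends as well.

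If $\dim X=+\infty$, then $\Sigma$ is a contractible ANR and all maps into it extend. The last case is the classical characterization of covering dimension by extension of maps into $\mathbb S^n$. □

*Remark 2* The bound $n$ is sharp. When $\dim X=n$, the multimapping $H$ does not extend to the unit ball of $\mathbb R\times X$, since $J\circ H$ has degree one.

## 5 Topological type

To apply Theorem 2, we mark each prox-regular set with a prescribed pattern far from the origin. This needs a large ball lying inside the set or inside its complement. A small concave kink guarantees such a ball in one of three directions which do not depend on the set.

**Lemma 3** *Let $e_1,e_2\in X$ be orthonormal, and let $K\in\mathcal P$ be a nonempty subset of $2\mathbb B$. There is a continuous map $\Phi_K:\mathcal P\times\,]0,1/10]\to\mathcal P$ such that, for all $(S,\varepsilon)$:*

(a) *$\mathbf d(\Phi_K(S,\varepsilon),S)\le m(\varepsilon)+\varepsilon$;*

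(b) *for some $p\in\mathrm{span}\{e_1,e_2\}$ with $\|p\|\le\varepsilon^{-13}$, the set $\Phi_K(S,\varepsilon)$ coincides on $B[p,8]$ with $p+K$ or with $p+K^\circ$.*

*Proof* Put $L:=1/\varepsilon$, $\theta:=\varepsilon^4$ and

$$g:=g_S-\theta|\langle e_1,\cdot\rangle|,\qquad f:=g-\tfrac12+\varepsilon.$$

The function $g$ is $1$-semiconcave and $\theta(1+L)\le\varepsilon^2$. By Lemmas 1 and 2, the set

$$A_0:=\mathcal R(g,\varepsilon)=\{f\circ T\ge0\}$$

belongs to $\mathcal P$ and depends continuously on $(S,\varepsilon)$. Here $1\le a\le3$, and $f$ is $2$-Lipschitz.

**Three directions.** With $s:=\theta/2$, consider the points of norm $L$

$$y_0:=Le_2,\qquad y_{\pm1}:=\pm se_1+\sqrt{L^2-s^2}\,e_2.$$

The midpoint of $y_1$ and $y_{-1}$ lies within $s^2/2$ of $y_0$. Since $g_S$ is $1$-semiconcave and $1$-Lipschitz, we have $g_S(y_1)+g_S(y_{-1})-2g_S(y_0)\le2s^2$. Hence

$$f(y_1)+f(y_{-1})-2f(y_0)\le2s^2-2\theta s=-\theta^2/2,$$

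and so

$$\max_i|f(y_i)|\ge\theta^2/8.\tag{10}$$

For each $i$ with $f(y_i)\ne0$, put

$$v_i:=\varepsilon y_i,\qquad t_i:=L^7+\frac{20L^2}{|f(y_i)|},\qquad p_i:=t_iv_i.$$

The $v_i$ are unit vectors at mutual distance at least $\varepsilon^5/2$. Thus, for $i\neq j$,

$$\|p_i-p_j\|\ge\sqrt{t_it_j}\,\|v_i-v_j\|\ge L^2/2\ge50.$$

For $x\in B[p_i,8]$ we have $\big\|x-\|x\|v_i\big\|\le16$ and $a+\varepsilon\|x\|\ge\varepsilon t_i$, whence

$$\|Tx-y_i\|=\frac{\big\|x-\|x\|v_i-aLv_i\big\|}{a+\varepsilon\|x\|}\le\frac{(16+3L)L}{t_i}\le\frac{5L^2}{t_i}\le\frac{|f(y_i)|}4.$$

So $f\circ T$ has the sign of $f(y_i)$ on $B[p_i,8]$. This ball lies in $A_0$ if $f(y_i)>0$, and misses $A_0$ if $f(y_i)<0$.

**Insertion of the pattern.** Define the closed set

$$\Phi:=\Phi_K(S,\varepsilon):=\Big(A_0\setminus\bigcup_{f(y_i)>0}U_1(p_i+K)\Big)\cup\bigcup_{f(y_i)<0}(p_i+K).$$

It coincides with $A_0$ outside the balls $B[p_i,3]$, and with $p_i+K^\circ$ or $p_i+K$ on $B[p_i,8]$. Remark 1 gives $\Phi\in\mathcal P$. By (10), some $t_i$ is at most $L^7+160L^{10}\le L^{13}$, which proves (b).

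Using Proposition 1(a), and treating separately the points inside and outside the balls $B[p_i,5]$, we find

$$\delta_\Phi=\delta_{A_0}+\sum_{f(y_i)\ne0}\operatorname{sgn}(f(y_i))\,\big(1-\delta_K(\cdot-p_i)\big).$$

The $i$-th term is bounded by $1$ and vanishes outside $B[p_i,3]$. As an element of $E$, it is continuous in $(S,\varepsilon)$ where $f(y_i)\ne0$. It tends to $0$ when $f(y_i)\to0$, because $\|p_i\|\to+\infty$. Hence $\Phi_K$ is continuous. Finally, the sum has norm at most $1/(L^7-2)\le\varepsilon$ in $E$, which gives (a). □

**Proposition 3** *If $\dim X<+\infty$, then $\mathcal P$ is a compact $Q$-manifold. If $X$ has infinite Hilbert dimension $\kappa$, then $\mathcal P$ is an $\ell_2(2^\kappa)$-manifold.*

*Proof* **Finite dimension.** For $\lambda>1$, the map $S\mapsto\lambda S$ sends $\mathcal P$ into $\mathcal P_\lambda(X)\subset\mathcal P$. By (1), it tends uniformly to the identity as $\lambda\downarrow1$.

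Call a set *tight* if some point at distance $1$ from it has two nearest points in it. By Theorem 1, no member of $\mathcal P_\lambda(X)$ is tight. By Theorems 4 and 2(a), it suffices to approximate the identity of $\mathcal P$ uniformly by continuous self-maps with tight values.

If $\dim X\ge2$, take $\Phi_K(\cdot,\varepsilon)$ with $K:=\{-e_1,e_1\}$. In the first case of Lemma 3(b), the point $p$ has the nearest points $p\pm e_1$. In the second case, $p$ and $p+2e_1$ are nearest points of $p+e_1$.

If $X=\mathbb R$, the members of $\mathcal P$ are the closed sets whose complementary intervals have length at least $2$. Fix $L>0$. Let $p$ be the nearest point of $L$ in $S$ if $d_S(L)<1$, and let $p:=L+1$ otherwise. Then

$$S':=\big(S\,\cap\,]-\infty,L]\big)\cup\{p,p+2,p+4,\dots\}$$

is a tight member of $\mathcal P$. We have $u_{S'}=u_S$ on $]-\infty,L]$, so $\mathbf d(S',S)\le1/L$. On $[L,+\infty[$ we have $u_{S'}(x)=\cos\pi(x-p)$. Since $u_{S'}$ is $C^1$, this reads

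$$u_{S'}(x)=u_S(L)\cos\pi(x-L)+\pi^{-1}u_S'(L)\sin\pi(x-L)\quad\text{for }x\ge L.$$

By Proposition 2, the map $S\mapsto S'$ is continuous.

**Infinite dimension.** Put $\tau:=2^\kappa$. Since $X$ has a base of cardinality $\kappa$, the space $\mathcal P$ has at most $\tau$ elements. Let $(e_\alpha)_{\alpha\in I}$ be an orthonormal basis. For $\Lambda\subset I$, set

$$K_\Lambda:=\{0\}\cup\{2e_\alpha:\alpha\in\Lambda\}.$$

Distinct points of $K_I$ are at distance at least $2$. Hence $K_\Lambda\in\mathcal P$, and

$$\sup_{2\mathbb B}|\delta_{K_\Lambda}-\delta_{K_{\Lambda'}}|=1\quad\text{whenever }\Lambda\ne\Lambda'.\tag{11}$$

Let $\mathcal U$ be an open cover of $\mathcal P$. The bound in Lemma 3(a) does not depend on $K$. A partition of unity therefore gives a continuous function $\varepsilon:\mathcal P\to\,]0,1/10]$ such that all the maps

$$\Psi_\Lambda(S):=\Phi_{K_\Lambda}(S,\varepsilon(S))$$

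are $\mathcal U$-close to the identity.

We claim that the family $(\Psi_\Lambda(\mathcal P))_{\Lambda\subset I}$ is locally finite. Otherwise there are distinct $\Lambda_k$ and sets $S_k\in\mathcal P$ such that $W_k:=\Psi_{\Lambda_k}(S_k)$ converges to some $W\in\mathcal P$. If $\varepsilon(S_k)\to0$ along a subsequence, then $S_k\to W$ along it by Lemma 3(a), which forces $\varepsilon(W)=0$. So $\inf_k\varepsilon(S_k)>0$.

The points $p_k$ given by Lemma 3(b) thus lie in a bounded subset of a plane. Passing to a subsequence, we may assume that they converge and that the same case of Lemma 3(b) occurs for all $k$. The functions $\delta_{W_k}(p_k+\cdot)$ then converge uniformly on $2\mathbb B$. On that ball they equal $\delta_{K_{\Lambda_k}}$ for all $k$, or $1-\delta_{K_{\Lambda_k}}$ for all $k$. This contradicts (11). The claim follows, and with it condition (i) of Theorem 2(b).

Condition (ii) follows by a standard device (cf. [5]). Let $\chi:\tau\times[0,1]^k\to\mathcal P$ be continuous. By transfinite induction on $\beta<\tau$, choose $\Lambda_\beta$ so that $\Psi_{\Lambda_\beta}(\mathcal P)$ misses each compact set

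$$C_\gamma:=\Psi_{\Lambda_\gamma}\big(\chi(\{\gamma\}\times[0,1]^k)\big),\qquad\gamma<\beta.$$

This is possible because each $C_\gamma$ excludes only finitely many of the $\tau$ subsets of $I$. The $\Lambda_\beta$ are distinct. The $C_\beta$ therefore form a locally finite family of pairwise disjoint closed sets, and such a family is discrete. Theorems 4 and 2(b) complete the proof. □

We can now prove the main result.

**Theorem 6** *Let $X\ne\{0\}$ be a real Hilbert space and let $r\in]0,+\infty[$.*

(a) *If $\dim X=n<+\infty$, there is a homeomorphism from $\mathcal P_r(X)$ onto $\mathbb S^n\times Q$ which conjugates $\mathrm{Exte}_r$ to $(z,q)\mapsto(-z,q)$.*

(b) *If $X$ has infinite Hilbert dimension $\kappa$, there is a homeomorphism from $\mathcal P_r(X)$ onto the unit sphere of $\ell_2(2^\kappa)$ which conjugates $\mathrm{Exte}_r$ to $z\mapsto-z$.*

*Proof* Take $r=1$, and let $N$ be the model space with its involution. Define $\iota:\Sigma\to N$ as $z\mapsto(z,0)$ in case (a), and as the restriction of a linear isometric embedding in case (b). This is an equivariant map and a homotopy equivalence; in case (b) both spheres are contractible. By Theorem 5, the same is true of $\iota\circ J:\mathcal P\to N$. In particular, $\mathcal P$ is path-connected and its involution has no fixed point.

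The orbit spaces $\overline{\mathcal P}$ and $\overline N$ are metrizable, and the orbit maps are two-sheeted coverings. By Proposition 3, the orbit spaces are connected manifolds with the same model, compact in case (a).

The induced map $j:\overline{\mathcal P}\to\overline N$ is an isomorphism on homotopy groups of order at least $2$, because $\iota\circ J$ is. It also maps the exact sequence

$$1\to\pi_1(\mathcal P)\to\pi_1(\overline{\mathcal P})\to\mathbb Z/2\to1$$

to the corresponding sequence for $N$, with isomorphisms on the two outer groups. It is thus an isomorphism on fundamental groups as well, and hence a homotopy equivalence.

In case (a), $\overline N=\mathbb RP^n\times Q$ has fundamental group $\mathbb Z$ or $\mathbb Z/2$. In both cases, Theorem 3 gives a homotopy from $j$ to a homeomorphism $\bar h$. Lift this homotopy, starting from $\iota\circ J$. By uniqueness of lifts, it consists of equivariant maps. Its final map $h:\mathcal P\to N$ covers $\bar h$ and is bijective on fibers, so $h$ is an equivariant homeomorphism. □

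The next corollary decides when convex hulls and Minkowski combinations have continuous prox-regular substitutes.

**Corollary 2** *The following assertions are equivalent.*

(a) *The space $X$ is infinite-dimensional.*

(b) *There is a continuous map $\mathcal F\to\mathcal P$ which fixes every member of $\mathcal P$.*

(c) *There is a continuous map $M:\mathcal P\times\mathcal P\times[0,1]\to\mathcal P$ with $M(S,S',0)=S$, $M(S,S',1)=S'$ and $M(S,S,t)=S$.*

*If $\dim X<+\infty$, then* (b) *and* (c) *also fail when the empty set is removed from $\mathcal F$ and $\mathcal P$.*

*Proof* Both (b) and (c) ask for the extension of a continuous map from a closed subset. They therefore follow from (a) by Corollary 1.

The sets $S\cup\{x:\|x\|\ge t\}$, for $t\in[0,+\infty]$, contract both $\mathcal F$ and $\mathcal F\setminus\{\emptyset\}$ to the point $X$. Hence either of (b), (c) makes $\mathcal P$ contractible, and either of their variants makes $\mathcal P\setminus\{\emptyset\}$ contractible. If $\dim X=n$, this is impossible, since by Theorem 6(a) both spaces retract onto a slice $\mathbb S^n\times\{q\}$. □

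Finally, Proposition 2 and a rescaling by $\pi$ turn Theorem 6 into a statement on an eikonal equation.

**Corollary 3** *Endow the set of $C^1$ solutions of $u^2+\|\nabla u\|^2=1$ on $X$ with the topology of uniform convergence on bounded sets. This space is homeomorphic to the model space of Theorem 6, by a homeomorphism which conjugates $u\mapsto-u$ to the involution given there.*
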